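# Klee-Minty Examples and Square-Root Iteration Lower Bounds for all Data-Independent and all Optimal Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can bend the central path of the logarithmic barrier along the Klee-Minty cube. We show that two broad families of barriers share this weakness. We consider path-following methods that stay in a neighborhood of bounded width and move along segments, or arcs of bounded degree, of any length. For every self-concordant barrier of the orthant $\mathbb R^N_+$, whatever its parameter, some linear optimization problem needs $\Omega(\sqrt N\ln(1/\varepsilon))$ iterations to reduce the gap from $1$ to $\varepsilon\ge e^{-\sqrt N}$. This bound is tight. We then give an $n$-dimensional polytope, without redundant inequalities, on which every barrier with the optimal parameter $n$ needs $\Omega(\sqrt{n/\ln n}\,\ln(1/\varepsilon))$ iterations, even if it is designed for the problem at hand. For the universal, entropic, canonical, volumetric and Lewis weight barriers, we obtain $\Omega(\sqrt n\ln(1/\varepsilon))$. In both settings the central path, or its projection, can be made to visit all the vertices of the Klee-Minty cube.

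**Key words:** Linear programming, central path, self-concordant barrier, Klee-Minty cube, iteration-complexity.

**MSC Subject Classification:** Primary: 90C51; Secondary: 90C05, 90C60, 52B12

## 1 Introduction

Nesterov and Nemirovskii [21] proved that the central path of a self-concordant barrier with parameter $\nu$ can be followed with about $\sqrt\nu$ iterations per digit of accuracy. The logarithmic barrier of $N$ inequalities has $\nu=N$, and much effort has gone into finding better barriers. The volumetric barrier [25] and the Lewis weight barrier [16] reduce the influence of repeated inequalities. The universal barrier [17, 21] and the entropic barrier [4, 5] depend only on the feasible region. Their parameter is its dimension $n$, which is optimal for any polytope with a simple vertex [21]. It is natural to ask whether some barrier, combined with long or higher-order steps, avoids the square root altogether.

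For the logarithmic barrier much is known. Todd and Ye [24] obtained a lower bound of order $N^{1/3}$. Deza, Nematollahi, Peyghami and Terlaky [7] used redundant inequalities to lead the central path past every vertex of the Klee-Minty cube [14]. Refinements of their example give $\sqrt N$ iterations up to logarithmic factors [8, 19]; see also [18]. An analogous construction for the volumetric barrier was proved in dimension 2 [20]. These examples are tuned to one barrier and disappear when the redundant inequalities are deleted, which led the authors of [7] to ask for a variant that resists preprocessing.

For general barriers, Riemannian distances bound the number of short steps [22], but not the number of long ones. Allamigeon, Gaubert and Vandame [2], extending [1], showed that every self-concordant barrier can need $2^n-1$ iterations. In their example $\ln(1/\varepsilon)$ is itself exponential in $n$, so the factor in front of $\ln(1/\varepsilon)$ is left undetermined.

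In this paper we show that the square root cannot be avoided in either of the following situations.

1. *The barrier is chosen before the data*, as in conic optimization, where it belongs to the cone. No bound on its parameter is needed, and self-concordance can be replaced by monotonicity.
2. *The barrier is chosen after the data, and its parameter is optimal or nearly so.* Here the example has no redundant inequality.

The bounds concern methods that remain close to the central path, in the sense defined in Section 2. The first is tight up to a constant for $\varepsilon\ge e^{-\sqrt N}$. The second is tight up to $\sqrt{\ln n}$ when the parameter is optimal. To our knowledge, no lower bound of this order for long steps was known in either situation, or even for the universal or the entropic barrier.

The mechanism can be seen in the plane. Minimize $y$ over a polygon with vertices on the parabola $y=t^2$, and repeat the inequality $t\ge0$ about $N$ times. The logarithmic central path then runs at relative distance about $1/N$ from the boundary. It therefore enters each corner, even when there are $\sqrt N$ corners per halving of $y$. We show that an arbitrary barrier of the orthant behaves in the same way after the inequalities are randomly rescaled and reordered. We also show that an optimal barrier behaves in this way when the $N$ copies of $t\ge0$ are replaced by $N$ nonnegative variables with sum $t$. These variables use up nearly all of the parameter, and too little is left to keep the path away from the corners.

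The results are stated in Section 2 and proved in Section 3.

## 2 Notations and the Main Results

We minimize an affine function $c$ over a polyhedron $P=\{x: s_i(x)\ge0\text{ for all }i\}$ with nonempty interior. We assume that the optimal value is $0$ and that the sets $P_\alpha=\{x\in P:c(x)\le\alpha\}$ are bounded.

A *barrier* is a strictly convex, continuously differentiable function $F$ on the interior of $P$ that tends to $+\infty$ at the boundary. For $\alpha>0$, let $\chi(\alpha)$ be the minimizer of $F$ on $P_\alpha$. It satisfies

$$\nabla F(\chi(\alpha))=-\eta\nabla c,\qquad \eta\ge0,\qquad \eta\,\big(\alpha-c(\chi(\alpha))\big)=0. \tag{1}$$

Thus the points $\chi(\alpha)$ form the *central path*, including the analytic center when it exists.

We use only two standard properties of a self-concordant barrier with parameter $\nu$, see [21]. For every interior point $x$, slack $s_i$, direction $w$ and point $x'\in P$,

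$$w^T\nabla^2F(x)\,w\ \ge\ \big(\nabla s_i^Tw/s_i(x)\big)^2, \tag{2}$$

$$\nabla F(x)^T(x'-x)\ \le\ \nu. \tag{3}$$

Inequality (2) says that the Dikin ellipsoid is contained in $P$.

Fix a width $R\ge2$, a degree $D\ge1$ and an accuracy $0<\varepsilon\le1/e$, and put $T=\ln(1/\varepsilon)$. An *arc* is a curve $\{a(u)/a_0(u):0\le u\le1\}$ contained in $P$, where $a_0$ and the coordinates of $a$ are polynomials of degree at most $D$, and $a_0$ has no zero in $[0,1]$. A set $\Gamma\subseteq P$ *follows the central path* if, for every $\alpha\in[\varepsilon,1]$, some $\gamma\in\Gamma$ satisfies

$$s_i(\gamma)\le R\,s_i(\chi(\alpha))\qquad\text{for all } i. \tag{4}$$

We denote by $I$ the least number of arcs whose union follows the central path.

By Farkas' lemma, (4) extends to every affine function that is nonnegative on $P$. By (2), it holds whenever $\gamma$ is within distance $R-1$ of $\chi(\alpha)$ in the local norm at $\chi(\alpha)$. Hence $I$ is a lower bound on the number of steps of any method that sweeps the central path while remaining in such a neighborhood. The step lengths, and the way in which the arcs are computed, are unrestricted.

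As a benchmark, we first record the classical upper bound in this notation.

**Lemma 2.1.** *For a self-concordant barrier with parameter $\nu$, we have $I\le2\lceil2\sqrt{\nu/R}\,\rceil\,\lceil\log_2(1/\varepsilon)\rceil$.*

Our lower bounds are expressed through

$$J(m)=\Big\lfloor\frac1{60}\sqrt{\frac mR}\ \ln\frac1\varepsilon\Big\rfloor .$$

A barrier $\Phi$ of $\mathbb R^N_+$ is *decreasing* if all its partial derivatives are negative. By (3) and strict convexity, every self-concordant barrier of the orthant is decreasing. On a problem with $N$ inequalities, $\Phi$ induces the barrier $F(x)=\Phi(s_1(x),\dots,s_N(x))$.

**Theorem 2.2.** *Let $\Phi$ be any decreasing barrier of $\mathbb R^N_+$.*

*(i) If $N\ge1600R$ and $T\le\sqrt N$, there is a problem with $2$ variables and $N$ inequalities on which the induced barrier has $I\ge J(N)/(2D+2)$.*

*(ii) For arbitrary $T$, let $k=2\lceil\log_2(NT)\rceil+1$. If $N\ge1600Rk^2$, there is a problem with $N$ inequalities on which the induced barrier has $I\ge J(N/k^2)/(2D+2)$.*

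For fixed $D$, $N\ge3600R$ and $T\le\sqrt N$, the best worst-case value of $I$ over all decreasing barriers is therefore $\Theta(\sqrt{N/R}\,\ln(1/\varepsilon))$. The logarithmic barrier attains this order.

We now describe the examples. Given a real number $m\ge1600R$, put

$$J=J(m),\qquad h=20\sqrt{R/m}\le\tfrac12,\qquad t_j=(1-h)^j,\qquad v_j=(t_j,t_j^2).$$

The line through $v_j$ and $v_{j+1}$ is the zero set of

$$\sigma_j(t,y)=y-(t_j+t_{j+1})\,t+t_jt_{j+1}=(y-t^2)+(t-t_j)(t-t_{j+1}).$$

Let $Q(m)$ be the unbounded polygon given by $t\ge0$, $y\ge0$ and $\sigma_0,\dots,\sigma_J\ge0$.

Next, let $Q$ be a $d$-dimensional polytope and let $\ell\not\equiv0$ be an affine function that is nonnegative on $Q$. In the manner of Klee and Walkup [15], we define the *wedge*

$$W_N(Q,\ell)=\{(x,z)\in Q\times\mathbb R_+^N:\ z_1+\dots+z_N=\ell(x)\},$$

which we consider in its affine hull, of dimension $N+d-1$. Taking $Q=Q(m)\cap\{y\le1\}$, $\ell=t$ and $N=n-1$ gives the problem $P(n,m)$:

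$$\begin{array}{rll}\min& y\\ \text{subject to}&\sigma_j(z_1+\dots+z_{n-1},\,y)\ge0&\text{for } j=0,\dots,J\\ &z_i\ge0&\text{for } i=1,\dots,n-1\\ &0\le y\le1.\end{array}$$

It has $n$ variables and $n+J+2$ inequalities. For $n\ge3$, each inequality defines a facet.

**Theorem 2.3.** *Let $n\ge3$.*

*(i) Let $\Delta\ge0$ and $m=n/(\Delta+\ln n)\ge1600R$. Every self-concordant barrier of $P(n,m)$ with parameter at most $n+\Delta$ has $I\ge J(m)/(D+1)$.*

*(ii) Let $n\ge1600R$. On $P(n,n)$, each of the universal, canonical, entropic, logarithmic, volumetric and Lewis weight barriers has $I\ge J(n)/(D+1)$.*

Here the canonical barrier is that of the cone over the polytope [12], restricted to the polytope. There is no lower limit on $\varepsilon$ in Theorem 2.3.

Finally, let $d\ge2$ and $0<\tau<\frac12$. With $x_0=0$, the Klee-Minty cube $\mathcal C$ is given by $\tau x_{k-1}\le x_k\le1-\tau x_{k-1}$ for $k=1,\dots,d$, and the objective is $x_d$. Put

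$$\ell_{\mathcal C}(x)=\sum_{k=1}^d(\tau/2)^{d-k}x_k .$$

Given $0<\delta\le1$, we say that a central path *visits all the vertices* if, for every vertex $v\ne0$ of $\mathcal C$, the $x$-part of $\chi(v_d)$ is within $\delta$ of $v$ in the maximum norm. The vertices are then met by decreasing last coordinate, as on the simplex path, and the path converges to the remaining vertex $0$.

**Theorem 2.4.** *(i) Let $\Phi$ be any decreasing barrier of $\mathbb R^N_+$, where $N\ge\frac{64d^2}\delta(4/\tau)^d$. There is a description of $\mathcal C$ by $N$ inequalities for which the induced central path visits all the vertices.*

*(ii) Let $\Delta\ge0$ and $N-1\ge\frac{12}\delta(2/\tau)^d(\Delta+d+\ln N)$. On the polytope $W_N(\mathcal C,\ell_{\mathcal C})$, of dimension $n=N+d-1$, the central path of every self-concordant barrier with parameter at most $n+\Delta$ visits all the vertices.*

## 3 Proofs of Lemma 2.1 and Theorems 2.2, 2.3 and 2.4

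### 3.1 Proof of Lemma 2.1

Let $\chi=\chi(\alpha)$ and $\chi'=\chi(\alpha')$ have multipliers $\eta$ and $\eta'$, and let $\lambda=s_i(\chi')/s_i(\chi)$. The value $c(\chi(\alpha))$ is the minimum of $\alpha$ and the level of the analytic center, if there is one. Integrating (2) from $\chi$ to $\chi'$ and using (1) gives

$$\frac{(\lambda-1)^2}\lambda\le(\eta-\eta')\big(c(\chi')-c(\chi)\big)\le|\eta-\eta'|\,|\alpha-\alpha'|.$$

The multiplier is nonincreasing in $\alpha$, and (3) with an optimal $x'$ gives $\eta\alpha\le\nu$.

Put $K=\lceil2\sqrt{\nu/R}\,\rceil$. An interval $[a,2a]$ can be cut into at most $2K$ intervals, on each of which $\alpha$ varies by at most $a/K$ and $\eta$ by at most $\nu/(aK)$. Within one of these,

$$(\lambda-1)^2/\lambda\le\nu/K^2\le R/4\le(R-1)^2/R,$$

so $\lambda\le R$. Cover $[\varepsilon,1]$ by $\lceil\log_2(1/\varepsilon)\rceil$ intervals $[a,2a]$, pick one central point for each piece, and join these points by segments. □

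### 3.2 Preliminary Lemmas

Each example comes with an affine function $\ell\ge0$. We write

$$\ell^*(\alpha)=\max_{P_\alpha}\ell,\qquad \operatorname{lag}(\alpha)=1-\frac{\ell(\chi(\alpha))}{\ell^*(\alpha)}.$$

We first show that the lag is small for both families of barriers. We then show that a small lag forces the path into the corners.

#### 3.2.1 Barriers chosen before the data

Let $P$ be given by $k<N$ slacks $s_1,\dots,s_k$, and set $s_{k+1}=\dots=s_N=\ell$. A *rescaling* consists of a permutation $\kappa$ of $\{1,\dots,N\}$ and a vector $u\in\mathbb R^N$. It puts the inequality $e^{u_{\kappa(i)}}s_i\ge0$ in position $\kappa(i)$. This changes neither $P$ nor condition (4).

As $\Phi$ is decreasing, the barrier induced on the rescaled description satisfies

$$\nabla F(x)=-M(x)\sum_{i=1}^N\pi_i(x)\frac{\nabla s_i}{s_i(x)},\qquad M(x)>0,\quad\pi_i(x)>0,\quad\sum_i\pi_i(x)=1. \tag{5}$$

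Explicitly, $\pi_i(x)=\psi_{\kappa(i)}(\tilde s)$, where $\tilde s$ is the rescaled slack vector of $x$ and

$$\psi_j(\tilde s)=\frac{\tilde s_j\,\partial_j\Phi(\tilde s)}{\sum_l\tilde s_l\,\partial_l\Phi(\tilde s)}.$$

For the logarithmic barrier, every $\pi_i$ equals $1/N$. The next lemma shows that an arbitrary $\Phi$ behaves similarly on average.

**Lemma 3.1.** *For any finite set of interior points of $P$, there is a random rescaling such that $\mathbb E\,\pi_i(p)\le2/N$ for all $i$ and all $p$ in the set.*

*Proof.* Choose $\kappa$ uniformly and, independently, $u$ uniformly in $[0,B]^N$. Given $\kappa$, the logarithm of the rescaled slack vector of $p$ is $u+w$, where $w$ is a permutation of $(\ln s_i(p))_i$. The laws of $u+w$ and $u$ are at total variation distance at most $\|w\|_1/B$. For $B$ large, this is at most $1/N$ for all the given points. Since $0\le\psi_j\le1$,

$$\mathbb E\,\pi_i(p)\le\mathbb E\,\psi_{\kappa(i)}(e^u)+\frac1N .$$

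The index $\kappa(i)$ is uniform and independent of $u$, and $\sum_j\psi_j=1$. So the expectation on the right equals $1/N$. □

Lemma 3.1 cannot be applied at $\chi(\alpha)$, which depends on the rescaling. We apply it at fixed test points and use convexity.

**Lemma 3.2.** *Given $\theta>0$ and finitely many levels $\alpha>0$, there is a random rescaling such that, at each of these levels,*

$$\Pr\big[\operatorname{lag}(\alpha)>\theta\big]\le\frac{8k^2}{N\theta}.$$

*Proof.* We may assume $\theta\le1$. Put $\beta=\theta/(2k)$. For each level, let $p$ maximize $\ln\ell+\beta\sum_{i\le k}\ln s_i$ on $P_\alpha$. The optimality condition is

$$\frac{\ell(x)}{\ell(p)}+\beta\sum_{i\le k}\frac{s_i(x)}{s_i(p)}\le1+k\beta\qquad\text{for all }x\in P_\alpha. \tag{6}$$

In particular, $\ell^*(\alpha)\le(1+k\beta)\,\ell(p)$.

Apply Lemma 3.1 to these points. By Markov's inequality, the event $\sum_{i\le k}\pi_i(p)\le\beta/2$ fails with probability at most $4k/(N\beta)=8k^2/(N\theta)$. Suppose that it holds, and let $\chi=\chi(\alpha)$ and $r=\ell(\chi)/\ell(p)$. Convexity gives $\nabla F(p)^T(\chi-p)\le F(\chi)-F(p)\le0$. Using (5) and then (6), we get

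$$1\le\sum_{i=1}^N\pi_i(p)\frac{s_i(\chi)}{s_i(p)}\le r+\frac\beta2\sum_{i\le k}\frac{s_i(\chi)}{s_i(p)}\le r+\frac{1+k\beta-r}2 .$$

Hence $r\ge1-k\beta$, and $\operatorname{lag}(\alpha)\le1-\frac{1-k\beta}{1+k\beta}\le\theta$. □

#### 3.2.2 Barriers with nearly optimal parameter

Inequality (2) bounds the Hessian of $F$ from below by each term of the logarithmic Hessian, but not by their sum. The following lemma shows that, for one particular Jensen inequality, this costs only $2\ln N$. Its proof merges coordinates two at a time, as in pivotal sampling [6]. We denote the unit vectors by $e_i$.

**Lemma 3.3.** *Let $a,b\in\mathbb R^N$ be positive vectors and $B=\sum_ib_i$. Let $f$ be twice differentiable on the simplex $\{z>0:\sum_iz_i=\sum_i(a_i+b_i)\}$. Assume that its second derivative along $e_i-e_j$ is at least $\max(z_i^{-2},z_j^{-2})$ for all $i\ne j$. Then $g(z)=f(z)+\sum_i\ln z_i$ satisfies*

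$$g(a+b)\le\sum_{i=1}^N\frac{b_i}B\,g(a+Be_i)+2\ln N.$$

*Proof.* The second derivative of $g$ along $e_i-e_j$ is at least

$$-\min(z_i^{-2},z_j^{-2})\ge-\frac4{(z_i+z_j)^2}.$$

Assume that $b_1\ge\dots\ge b_N$, and put $B_k=b_1+\dots+b_k$. For $i\le k$, define

$$z^{k,i}=a+B_ke_i+\sum_{j>k}b_je_j,\qquad G_k=\sum_{i\le k}\frac{b_i}{B_k}\,g(z^{k,i}).$$

We have to prove that $G_1\le G_N+2\ln N$.

Let $i<k$ and $\lambda=b_k/B_k\le1/k$. Then

$$z^{k-1,i}=(1-\lambda)z^{k,i}+\lambda z^{k,k},\qquad z^{k,k}-z^{k,i}=B_k(e_k-e_i).$$

On the segment from $z^{k,i}$ to $z^{k,k}$ we have $z_i+z_k\ge B_k$. So, when this segment is parametrized by $[0,1]$, the second derivative of $g$ is at least $-4$. Therefore

$$g(z^{k-1,i})\le(1-\lambda)\,g(z^{k,i})+\lambda\,g(z^{k,k})+2\lambda(1-\lambda).$$

Multiplying by $b_i/B_{k-1}$ and summing over $i<k$ gives $G_{k-1}\le G_k+2/k$. The claim follows from $\sum_{k=2}^N1/k\le\ln N$. □

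**Lemma 3.4.** *Let $N\ge2$ and $\Delta\ge0$. Consider a wedge $W_N(Q,\ell)$ of dimension $n=N+d-1$, with an objective that depends only on $x$. For every self-concordant barrier with parameter at most $n+\Delta$, and every $\alpha>0$,*

$$\operatorname{lag}(\alpha)\le\frac{2(\Delta+d)+6\ln N}{N-1}.$$

*Proof.* Put $\nu=n+\Delta$, and write $\chi=\chi(\alpha)=(x,z)$ and $t=\ell(x)=\sum_iz_i$. Let $x^*$ maximize $\ell$ on $Q\cap\{c\le\alpha\}$, and put $\rho=\ell(x^*)/t\ge1$. Then $\operatorname{lag}(\alpha)=1-1/\rho\le\ln\rho$. The points

$$p_i=(x^*,\ \rho t\,e_i),\qquad i=1,\dots,N, \tag{7}$$

belong to the wedge. By (3), the derivative of $\lambda\mapsto F(\chi+\lambda(p_i-\chi))$ is at most $\nu/(1-\lambda)$. Hence

$$F\big((\chi+p_i)/2\big)\le F(\chi)+\nu\ln2 .$$

Apply Lemma 3.3 to $f=F((x+x^*)/2,\,\cdot\,)$ with $a=z/2$ and $b=\rho z/2$. Its hypothesis holds by (2). We have $b_i/B=z_i/t$ and $f(a+Be_i)=F((\chi+p_i)/2)$. Moreover $f(a+b)\ge F(\chi)$, because $(x+x^*)/2$ has objective value at most $\alpha$. After cancelling $F(\chi)+\sum_i\ln a_i$, we obtain

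$$N\ln(1+\rho)\le\nu\ln2+\sum_i\frac{z_i}t\ln\Big(1+\frac{\rho t}{z_i}\Big)+2\ln N.$$

By concavity, the sum on the right is at most $\ln(1+\rho N)\le\ln(1+\rho)+\ln N$. Since $\nu-N+1=\Delta+d$, it follows that

$$(N-1)\ln\frac{1+\rho}2\le(\Delta+d)\ln2+3\ln N.$$

We conclude with $\ln\rho\le2\ln\frac{1+\rho}2$. □

#### 3.2.3 The polygon and the cube

In the next two lemmas, $m\ge1600R$ and $\theta=24/m$.

**Lemma 3.5.** *Let $(t,y)$ be an affine map from $P$ into $Q(m)$ whose image contains $v_1,\dots,v_J$, and let $c=y$ and $\ell=t$. Then $\ell^*(t_j^2)=t_j$ for $1\le j\le J$. If $\operatorname{lag}(t_j^2)\le\theta$ for $G$ of these indices, then $I\ge G/(D+1)$.*

*Proof.* The function

$$f_j=y-2t_jt+t_j^2=(y-t^2)+(t-t_j)^2$$

is a convex combination of $\sigma_{j-1}$ and $\sigma_j$. So it is nonnegative on $Q(m)$, which gives $\ell^*(t_j^2)=t_j$.

As $h\le\frac12$ and $J\le T/(3h)$, we have $1\ge t_j^2\ge e^{-3hj}\ge\varepsilon$. If $\operatorname{lag}(t_j^2)\le\theta$, then $f_j\le2\theta t_j^2$ at $\chi(t_j^2)$. Since $2R\theta\le h^2/8$, the image of any set that follows the central path meets

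$$U_j=Q(m)\cap\{f_j\le h^2t_j^2/8\}.$$

It remains to show that the image of one arc meets at most $D+1$ of the sets $U_j$.

Put $\bar t_j=(t_j+t_{j+1})/2$ and

$$Z=Q(m)\cap\{y<(1+h^2/4)\,t^2\}.$$

On the line $t=\bar t_j$, with $0\le j\le J$, the inequality $\sigma_j\ge0$ gives $y-t^2\ge h^2t_j^2/4\ge h^2t^2/4$. So $Z$ meets none of these lines.

In the strip $\bar t_j\le t\le\bar t_{j-1}$, the points of $Q(m)$ satisfy $y\ge t^2$. Hence the points of $U_j$ in this strip satisfy

$$|t-t_j|\le ht_j/\sqrt8\qquad\text{and}\qquad y-t^2\le h^2t_j^2/8<h^2t^2/4.$$

The two sides of the strip are at distance at least $ht_j/2$ from $t_j$. Since $U_j$ is convex and contains $v_j$, it lies inside the strip, and thus in $Z$. Consequently, a connected subset of $Z$ meets at most one $U_j$.

Along an arc, $a_0^2\,\big((1+h^2/4)t^2-y\big)$ is a polynomial of degree at most $2D$. The set where it is positive has at most $D+1$ components, because two consecutive components are separated by at least two roots, counted with multiplicity. Each component is mapped to a connected subset of $Z$. □

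We also need to bound the total effect of the edges on a point that is not too close to the boundary. Let

$$b_i(t,y)=\frac{(t_i+t_{i+1})\,t}{\sigma_i(t,y)}=-t\,\frac{\partial}{\partial t}\ln\sigma_i(t,y).$$

**Lemma 3.6.** *For $1\le j\le J$ and $0<t\le(1-\theta)t_j$, we have $\sum_{i=0}^Jb_i(t,t_j^2)\le m/8$.*

*Proof.* We have

$$\sigma_i(t,t_j^2)=(t_j-t_i)(t_j-t_{i+1})+(t_i+t_{i+1})(t_j-t),$$

and both terms are nonnegative. For $i=j-1$ and $i=j$, the second term gives $b_i\le1/\theta$. For the other indices, the first term and $t_i+t_{i+1}\le\frac2h(t_i-t_{i+1})$ give

$$b_i\le\frac{2t_j}h\Big(\frac1{t_j-t_i}-\frac1{t_j-t_{i+1}}\Big).$$

These bounds telescope. Their sum over $i>j$ is at most $\frac{2t_j}{h(t_j-t_{j+1})}=2/h^2$. Their sum over $i<j-1$ is at most $\frac{2t_j}{h(t_{j-1}-t_j)}\le2/h^2$. The total is at most $2/\theta+4/h^2\le m/12+m/100\le m/8$. □

The Klee-Minty cube has a planar projection in which all its vertices remain vertices [10]. We need the following quantitative form of this fact.

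**Lemma 3.7.** *Let $v$ be a vertex of $\mathcal C$, and let $x\in\mathcal C$ satisfy $x_d\le v_d$. Then*

$$\ell_{\mathcal C}(v)-\ell_{\mathcal C}(x)\ge(\tau/2)^d\,\|x-v\|_\infty .$$

*Proof.* Among the slacks $x_k-\tau x_{k-1}$ and $1-x_k-\tau x_{k-1}$, let $s_k$ be the one that vanishes at $v$. Let $\zeta_k=\pm1$ be its coefficient of $x_k$. Define $\lambda_1=\frac12$ and $\lambda_{k+1}=(1+\zeta_k\lambda_k)/2$, so that $2^{-k}\le\lambda_k\le1-2^{-k}$. Then

$$\ell_{\mathcal C}(v)-\ell_{\mathcal C}(x)=\sum_{k=1}^d(\tau/2)^{d-k}\lambda_ks_k(x)+(1+\zeta_d\lambda_d)(v_d-x_d).$$

Indeed, both sides vanish at $v$. On the right, the coefficient of $x_d$ is $-1$, and for $k<d$ that of $x_k$ is $(\tau/2)^{d-k}(\zeta_k\lambda_k-2\lambda_{k+1})=-(\tau/2)^{d-k}$.

The right-hand side is at least $(\tau/2)^d\sum_ks_k(x)$. Finally, $|x_k-v_k|\le s_k(x)+\tau|x_{k-1}-v_{k-1}|$, which implies $\|x-v\|_\infty\le\sum_ks_k(x)$. □

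### 3.3 Proof of Theorem 2.2

*Part (i).* Take $m=N$ and $\theta=24/N$, and minimize $y$ over $Q(N)$. We use the $k=J+2$ slacks $y,\sigma_0,\dots,\sigma_J$ and $N-k$ copies of $\ell=t$. Since $T\le\sqrt N$, we have $k\le N/60+2\le N/8$.

For every rescaling, $F$ is strictly decreasing in $y$. Hence $\chi(t_j^2)$ is the minimizer of $F$ on the line $y=t_j^2$.

Apply Lemma 3.1 to the points $p_j=((1-\theta)t_j,\ t_j^2)$, for $j=1,\dots,J$. By (5),

$$t\,\frac{\partial F}{\partial t}=-M\,(1-X_j)\quad\text{at }p_j,\qquad\text{where}\quad X_j=\pi_y(p_j)+\sum_{i=0}^J\pi_{\sigma_i}(p_j)\big(1+b_i(p_j)\big).$$

Here $\pi_y$ and $\pi_{\sigma_i}$ are the coefficients in (5) of the corresponding slacks. Lemma 3.6 gives

$$\mathbb E X_j\le\frac2N\Big(k+\frac N8\Big)\le\frac12 .$$

So $X_j<1$ with probability at least $\frac12$. In that case $\partial F/\partial t<0$ at $p_j$, the minimizer on the line lies to the right of $p_j$, and $\operatorname{lag}(t_j^2)\le\theta$.

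Some rescaling therefore achieves this for at least $J/2$ indices, and Lemma 3.5 applies.

*Part (ii).* Take $m=N/k^2$, $q=1-h$ and $r=\lceil\log_2(NT)\rceil$. Then $J<2^r$ and $k=2r+1$. We describe the polygon with few inequalities by means of reflections, following [3, 13].

In $\mathbb R^3$, with coordinates $(u,t,y)$, let $w_j=(q^{-j},1,q^j)$. Let $C_i$ be the cone generated by the $w_j$ with $0\le j<2^i$. For $i=1,\dots,r$, put $a_i=2^i-1$ and

$$\phi_i(u,t,y)=y-q^{a_i}u,\qquad g_i=(q^{-a_i},0,-1).$$

The linear map $w\mapsto w+\phi_i(w)g_i$ sends $w_j$ to $w_{a_i-j}$, and $\phi_i$ is positive on $C_{i-1}\setminus\{0\}$.

Introduce variables $\xi_0,\dots,\xi_r$, set $V_i=\xi_0w_0+\xi_1g_1+\dots+\xi_ig_i$, and impose

$$0\le\xi_i\le\phi_i(V_{i-1})\qquad\text{for }i=1,\dots,r.$$

The first pair of inequalities implies $\xi_0\ge0$. By induction, $V_i$ ranges over $C_i$. Indeed, its range is a convex cone, and it is the union of the segments joining the points of $C_{i-1}$ to their images under the above map.

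We add the inequality that the $u$-coordinate of $V_r$ be at most $1$. This gives a full-dimensional polytope with $k$ inequalities. As $w_j=q^{-j}(1,t_j,t_j^2)$, the last two coordinates of $V_r$ map it onto the convex hull of $0,v_0,\dots,v_{2^r-1}$, which is contained in $Q(m)$.

Take $c=y$ and $\ell=t$, and apply Lemma 3.2 with $\theta=24/m$. At each level $t_j^2$, the lag exceeds $\theta$ with probability at most $\frac13$. Some rescaling thus has lag at most $\theta$ for at least $J/2$ indices, and Lemma 3.5 applies again. □

### 3.4 Proof of Theorem 2.3

Here $d=2$ and $N=n-1$. By Lemma 3.5, it suffices to show that $\operatorname{lag}(t_j^2)\le24/m$ for $j=1,\dots,J$.

*Part (i).* Lemma 3.4 gives

$$\operatorname{lag}(t_j^2)\le\frac{2\Delta+4+6\ln n}{n-2}\le\frac{24(\Delta+\ln n)}n=\frac{24}m.$$

*Part (ii).* Write $\chi=\chi(t_j^2)=(t,y,z)$ and $\rho=t_j/t$. We have to prove that $1-1/\rho\le24/n$.

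**Case 1:** *the universal and the canonical barrier.*

Identify the polytope with a section of the $(n+1)$-dimensional cone over it. Up to a constant, $F$ is the restriction of a self-concordant barrier $\hat F$ of this cone with parameter $n+1$, see [11, 12, 17]. We adapt the classical lower bound on the parameter [21].

Let $\hat c=-\nabla\hat F(\chi)$, and take the points $p_i$ of (7). Along the ray $\chi+\lambda p_i$, $\lambda\ge0$, the first derivative of $\hat F$ is nonpositive, by (3). The second derivative is at least $(\rho t)^2/(z_i+\lambda\rho t)^2$, by (2). Integrating over the ray gives

$$\hat c^Tp_i\ge\rho t/z_i .$$

The point $p=\sum_i(z_i/t)\,p_i$ is feasible and has objective value $t_j^2$. So $\hat c^Tp\le\hat c^T\chi$, by the optimality of $\chi$. Moreover $\hat c^T\chi\le n+1$, by (3) with $x'=0$. Hence $(n-1)\rho\le n+1$, and $1-1/\rho\le2/(n+1)$.

**Case 2:** *the entropic barrier.*

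By (1) and [4], $\chi$ is the mean of the distribution on the polytope with density proportional to $e^{-\eta y}$. The marginal of the first two coordinates has a log-concave density, proportional to $t^{n-2}e^{-\eta y}$.

By a theorem of Fradelizi [9], the maximum of a log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at the mean. We compare the values at $v_j$ and at the mean $(t,y)$. Since $\eta y=\eta t_j^2$ by (1), this gives $\rho^{n-2}\le e^2$. Thus $1-1/\rho\le2/(n-2)$.

**Case 3:** *the logarithmic, volumetric and Lewis weight barriers.*

Up to a positive factor, $\nabla F=-\sum_i\omega_i\nabla s_i/s_i$. For the logarithmic barrier, all the weights $\omega_i$ equal $1$. For the other two, they are the leverage scores of a positive row scaling of the constraint matrix [16, 25].

Leverage scores lie in $[0,1]$ and sum to $n$. Those of a set of rows sum to at most its rank. The rows other than $z_i\ge0$ have rank $2$. So, for all three barriers, the inequalities $z_i\ge0$ have total weight at least $n-2$.

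By (1), the derivative of $F$ at $\chi$ vanishes in the direction that scales $z$ and fixes $y$. This gives

$$n-2\le\sum_{i=0}^J\omega_{\sigma_i}\,b_i(t,y). \tag{8}$$

Suppose that $\eta=0$. Then $\partial F/\partial y=0$, which implies $\sum_i\omega_{\sigma_i}/\sigma_i\le1/(1-y)$. As $b_i\le2/\sigma_i$, inequality (8) gives $1-y\le2/(n-2)<h$. This contradicts $y\le t_j^2<1-h$.

Hence $\eta>0$ and $y=t_j^2$. If $t\le(1-24/n)\,t_j$, then (8) and Lemma 3.6 give $n-2\le n/8$, which is false. □

### 3.5 Proof of Theorem 2.4

Take $\ell=\ell_{\mathcal C}$ and $\theta=\frac\delta2(\tau/2)^d$. By Lemma 3.7, every vertex $v\ne0$ satisfies $\ell^*(v_d)=\ell(v)\le2$. By the same lemma, $\operatorname{lag}(v_d)\le\theta$ implies that the $x$-part of $\chi(v_d)$ is within $\delta$ of $v$.

For part (i), apply Lemma 3.2 with $k=2d$ to these $2^d-1$ levels. The probability that the lag exceeds $\theta$ at one of them is at most

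$$(2^d-1)\,\frac{32d^2}{N\theta}<\frac{64d^2(4/\tau)^d}{N\delta}\le1 .$$

So a suitable rescaling exists.

For part (ii), Lemma 3.4 bounds the lag at every level by $6(\Delta+d+\ln N)/(N-1)\le\theta$. □

## 4 Remarks and Future Work

- Theorem 2.2 carries over to every self-concordant barrier of a cone that has $\mathbb R^N_+$ as a linear section through its interior. One restricts the barrier to this section by equality constraints. Examples are the cone of positive semidefinite $N\times N$ matrices and any product of $N$ proper cones. In the range of Theorem 2.2(i), and for fixed $D$, no self-concordant barrier of the semidefinite cone thus improves on $-\ln\det$ by more than a constant factor in the worst case.

- The restriction on the parameter in Theorem 2.3(i) is necessary for these polytopes. Let $U$ be the universal barrier of the polygon $Q(m)\cap\{y\le1\}$, and let $1\le\lambda\le n-1$. The barrier $\lambda U-\sum_i\ln z_i$ has parameter $n-1+2\lambda$. On its central path all the $z_i$ are equal, and $(t,y)$ is central for $U-\frac{n-1}\lambda\ln t$. By Lemma 2.1, $O(\sqrt{n/\lambda}\,\ln(1/\varepsilon))$ segments suffice. In particular, for fixed $R$ and $D$, a barrier with parameter $3n$ can beat every optimal barrier by a factor of order $\sqrt{n/\ln n}$.

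- Our bounds do not cover methods that leave the neighborhood (4). They also become empty for very wide neighborhoods, in which a slack may exceed its central value by a factor comparable to $\nu$. By Lemma 2.1, $O(\ln(1/\varepsilon))$ segments suffice there. A square-root lower bound for such methods would have to use the way in which their directions are computed.

- Regarding the question on preprocessing raised in [7], Theorem 2.3(i) does not depend on the description of the polytope, and no inequality can be deleted. The variables $z_i$ have identical columns, but this is not essential. The proof only uses points with $y\le1$. So the inequality $y\le1$ may be replaced by one or more inequalities $y+a^Tz\le2$ with $a\in[0,1]^{n-1}$, which can make the columns pairwise nonparallel. We do not claim that the resulting problem resists every possible reformulation.

- We do not know whether the term $\ln n$ in Theorem 2.3(i) can be removed for all optimal barriers, or whether the loss of a factor $k$ in Theorem 2.2(ii) can be reduced.
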